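# A Short Proof of the Regret Bound for Sample-Mean Anchored Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged data can shorten exploration in a bandit problem, but they can also mislead the learner when the reward distributions have shifted. For this setting, Li, Fu, Chen and Kong (2026) introduced Anchor-TS, which scores each arm by the median of its online sample mean and two posterior samples. We give a short, self-contained proof of their regret bound. The proof combines a standard counting argument with one estimate on the second inverse moment of a Gaussian tail probability. That estimate serves both posteriors of every arm. The resulting bound is slightly stronger than the original: the logarithmic term attached to the optimal arm disappears, and offline samples with small bias are counted without a discount.

## 1 Introduction

In a stochastic multi-armed bandit, a learner pays for information by pulling arms that may be inferior. Offline-to-online learning tries to lower this cost with data collected in advance. When those data come from a shifted environment, the learner should profit from them if the shift is small and keep its online guarantee otherwise.

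Li et al. (2026) pursue this goal with a variant of Thompson sampling (TS) called Anchor-TS. Their Theorem 1 bounds its regret by

$$
O\Bigg(\sum_{i\ne1}\Delta_i\bigg[\Big(\frac{C_1\log T}{\Delta_i^2}-N_i\Big(1-\frac{3\omega_i}{\Delta_i}\Big)_+\Big)_+ +\Big(\frac{C_2\log T}{\Delta_i^2}-N_1\Big)_+ +\frac{C_3}{\Delta_i^2}\bigg]\Bigg) \tag{1}
$$

for constants $C_1,C_2,C_3$. Here $T$ is the horizon and arm $1$ is optimal. Arm $i$ has gap $\Delta_i$, offline sample size $N_i$ and effective discrepancy $\omega_i$.

Their proof, the only one we know of, uses eight lemmas and imports three more from the analysis of ordinary TS. Most of the effort goes into the optimal arm. The argument splits on the position of that arm's sample mean, estimates geometric hitting times in two sample-size regimes, and applies Hölder's inequality to a fractional moment.

These steps can be avoided. The median exceeds a threshold whenever both posterior samples do, wherever the sample mean lies. If the two samples do so with probabilities $p$ and $q$, the quantity to control is

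$$
\frac1{pq}-1\ \le\ \frac12\big(p^{-2}-1\big)+\frac12\big(q^{-2}-1\big). \tag{2}
$$

Each term on the right involves a single Gaussian, and its expectation can be bounded directly with Hoeffding's inequality. The same bound also handles the suboptimal arms. This proves (1) with $C_1=36$ and without the middle term.

## 2 Related Work

**Thompson sampling.** Agrawal and Goyal (2013, 2017) introduced the method of charging rounds with low indices to pulls of the optimal arm. General versions appear in Kveton et al. (2019, Theorem 1) and Lattimore and Szepesvári (2020, Theorem 36.2). Our Lemma 2 is this argument, and we reprove it in full.

**Inverse tail probabilities.** Agrawal and Goyal bound the first inverse moment of a Gaussian posterior tail through hitting times, and Hu et al. (2024) improve their constants. The closest precedent for our Lemma 1 is Jin et al. (2021, Lemma 4 of the arXiv version). They show that inflating the sampling variance makes the sum of the terms $\mathbb E[1/p-1]$ at most $O(1/\varepsilon^2)$, uniformly in the horizon, where $\varepsilon$ is the margin below the optimal mean. Integrating a Gaussian tail bound directly is also a known technique; see, for example, Zhu and Tan (2020). What we add is the reduction (2), and the observation that bounded rewards leave enough room for a second inverse moment.

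**Offline-to-online learning.** Shivaswamy and Joachims (2012) study unbiased historical data. Cheung and Lyu (2024) allow a shift with a known bound and use the smaller of two upper confidence bounds. Anchor-TS is due to Li et al. (2026). We also use two of their observations: a high median with a low anchor forces both samples to be high, and shifting the hybrid posterior protects the optimal arm.

## 3 Preliminaries

There are $K$ arms. Arm $j$ has i.i.d. online rewards in $[0,1]$ with mean $\mu_j$. It also has $N_j\ge0$ i.i.d. offline observations in $[0,1]$ with mean $\mu_j^{\rm off}$. All observations are independent. The learner knows numbers $V_j\ge|\mu_j^{\rm off}-\mu_j|$. Arm $1$ is the unique optimal arm, and we put

$$
\Delta_j=\mu_1-\mu_j,\qquad \omega_j=V_j+\mu_j^{\rm off}-\mu_j\ \ge 0 .
$$

Let $A(t)$ be the arm pulled in round $t$, and let $T_j(t)$ count the pulls of arm $j$ before round $t$. The regret is

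$$
\mathrm{Reg}(T)=\sum_{i\ne1}\Delta_i\,\mathbb E[T_i(T+1)].
$$

**Useful Notations.** We write $x_+=\max\{x,0\}$ and let $\Phi$ be the standard normal distribution function. As usual, we draw each arm's online rewards in advance, so that its $k$-th pull reveals the $k$-th entry of its list. These lists and the offline observations together form the *data*. The $\sigma$-field $\mathcal F_t$ is generated by all the data and by the algorithm's random choices in rounds $1,\dots,t$.

## 4 Algorithm

After $k$ pulls of arm $j$, Anchor-TS holds two estimates. The online estimate $\hat\mu^{\rm on}_{j,k}$ uses the first $k$ online rewards. The hybrid estimate $\hat\mu^{\rm hyb}_{j,k}$ uses those rewards and the $N_j$ offline observations. The corresponding posteriors are

$$
Q^{\rm on}_{j,k}=\mathcal N\Big(\hat\mu^{\rm on}_{j,k},\ \frac1{k+1}\Big),\qquad
Q^{\rm hyb}_{j,k}=\mathcal N\Big(\hat\mu^{\rm hyb}_{j,k}+\lambda_{j,k}V_j,\ \frac1{k+N_j+1}\Big),
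$$

where $\lambda_{j,0}=1$ and $\lambda_{j,k}=N_j/(k+N_j)$ for $k\ge1$. Both posteriors are functions of the data.

> **Algorithm 1 (Anchor-TS; Li et al., 2026).** In each round $t$:
>
> 1. For every arm $j$, draw $\theta_j^{\rm on}(t)\sim Q^{\rm on}_{j,T_j(t)}$ and $\theta_j^{\rm hyb}(t)\sim Q^{\rm hyb}_{j,T_j(t)}$. All draws are independent given $\mathcal F_{t-1}$.
> 2. Set $\hat\theta_j(t)=\operatorname{median}\{\hat\mu^{\rm on}_{j,T_j(t)},\ \theta_j^{\rm on}(t),\ \theta_j^{\rm hyb}(t)\}$.
> 3. Pull an arm maximizing $\hat\theta_j(t)$, breaking ties arbitrarily.

**Normalization of the estimates.** For $n$ observations with sum $S$, Li et al. use $S/n$ in their definitions and $S/(n+1)$ in the proof of their Lemma 6. We require only that each estimate satisfy

$$
|(n+1)\hat\mu-S|\le1 . \tag{3}
$$

Both normalizations satisfy (3), with $\hat\mu=0$ when $n=0$. So does their hybrid update, which adds $k\hat\mu^{\rm on}_{j,k}$ to the offline sum and divides by $k+N_j+1$. Their printed online recursion, $\hat\mu\leftarrow(k\hat\mu+R)/(k+2)$ on receiving reward $R$, returns $1/2$ on a stream of ones. We treat it as a misprint for the average described in their text.

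## 5 Theoretical Results and Discussions

**Theorem 1.** *There is an absolute constant $C$ such that, for every $T\ge1$, every arm $i\neq1$ and every $\varepsilon\in(0,\Delta_i/2]$, Anchor-TS satisfies*

$$
\mathbb E[T_i(T+1)]\le\Big(\frac{4\log T}{\varepsilon^2}-N_i\,\mathbf 1\{\omega_i\le\Delta_i-2\varepsilon\}\Big)_++\frac{C}{\varepsilon^2}. \tag{4}
$$

*In particular,*

$$
\mathrm{Reg}(T)\le\sum_{i\ne1}\Delta_i\bigg[\Big(\frac{36\log T}{\Delta_i^2}-N_i\Big(1-\frac{3\omega_i}{\Delta_i}\Big)_+\Big)_++\frac{9C}{\Delta_i^2}\bigg]. \tag{5}
$$

The full proof is in Appendices A and B.

**Comparison with Li et al. (2026).** The middle term of (1) is nonnegative, so (5) implies their theorem for all offline sample sizes and all valid bias bounds. Underestimating the optimal arm costs only $O(1/\Delta_i^2)$ pulls of arm $i$, even when $N_1=0$.

Our argument also bypasses a gap in the proof of their Lemma 8. That proof considers $r$ independent pairs of samples. It asserts that if no pair has both entries above a threshold, then one coordinate fails to exceed the threshold in all $r$ pairs. This is false for $r\ge2$, since the two coordinates may exceed it in different pairs. Inequality (2) handles the joint event directly.

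**Comparison with Cheung and Lyu (2024).** If $\omega_i<\Delta_i$, we may take $\varepsilon=(\Delta_i-\omega_i)/2$ in (4). The logarithmic term then vanishes once $N_i\ge16\log T/(\Delta_i-\omega_i)^2$. Up to a constant, this is the sample size at which the logarithmic term vanishes in their bound for MIN-UCB.

**Constants and boundedness.** The constant $C$ is large, and we have not optimized it. Theorem 1 concerns rewards in $[0,1]$, as does the original theorem. A footnote of Li et al. also mentions sub-Gaussian rewards. Our proof covers $\sigma$-sub-Gaussian observations with $\sigma\ge1/2$ and means in $[0,1]$, provided (3) holds and both sampling variances are multiplied by $4\sigma^2$. One divides $U$ and $s$ by $2\sigma$ in the proof of Lemma 1, and each factor $1/\varepsilon^2$ in (4) becomes $4\sigma^2/\varepsilon^2$. We make no claim for unbounded rewards without this rescaling.

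## 6 Proof Sketch

Fix the threshold $y=\mu_1-\varepsilon$. When arm $i$ is pulled, either every index is at most $y$ or the index of arm $i$ exceeds $y$.

Rounds of the first kind are charged to pulls of arm $1$, which leads to the left side of (2). If a posterior's centre is off by $w$ posterior standard deviations, then $p^{-2}$ grows at most roughly like $e^{w^2}$. Hoeffding's inequality bounds the probability of such an error by roughly $e^{-2w^2}$. The room between these exponents makes $\mathbb E[p^{-2}-1]$ decay geometrically in the sample size.

In rounds of the second kind, either the anchor of arm $i$ exceeds $y$ or both of its samples do. We may therefore follow just one sample: the hybrid one if its bias is small, and the online one otherwise. Since $1-p\le p^{-2}-1$, the estimate used for arm $1$ bounds these events too.

## 7 Conclusion

The regret bound for Anchor-TS follows from one moment estimate and one counting argument. The only property of the median that the proof uses is that it lies on the same side of a threshold as any two of its entries that agree.

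## A Proof of Theorem 1

We attach two deterministic numbers to each posterior.

**Definition 1 (Size and target).** The posterior $Q^{\rm on}_{j,k}$ has *size* $k$ and *target* $\mu_j$. The posterior $Q^{\rm hyb}_{j,k}$ has size $k+N_j$ and target $\mu_j+\lambda_{j,k}\omega_j$, which lies in $[\mu_j,\mu_j+\omega_j]$.

The proof uses Lemmas 1 and 2, which are stated directly after it.

**Proof of Theorem 1.** Fix $i$ and $\varepsilon$. With $C_0$ from Lemma 1, put

$$
y=\mu_1-\varepsilon,\qquad b_n=C_0e^{-(n+1)\varepsilon^2/4},\qquad B=\sum_{n\ge0}b_n\le\frac{4C_0}{\varepsilon^2}.
$$

Let $(\star,M)=(\mathrm{hyb},N_i)$ if $\omega_i\le\Delta_i-2\varepsilon$, and $(\star,M)=(\mathrm{on},0)$ otherwise. Set $L=(4\varepsilon^{-2}\log T-M)_+$.

Both posteriors of arm $1$ after $k$ pulls have size at least $k$ and target at least $y+\varepsilon$. Let $p_k=Q^{\rm on}_{1,k}((y,\infty))$ and $q_k=Q^{\rm hyb}_{1,k}((y,\infty))$. Lemma 1 with $I=(y,\infty)$ gives

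$$
\mathbb E[p_k^{-2}-1]\le b_k,\qquad \mathbb E[q_k^{-2}-1]\le b_k. \tag{6}
$$

The posteriors $Q^{\rm on}_{i,k}$ and $Q^\star_{i,k}$ have sizes $k$ and $k+M$. Their targets are at most $\mu_i+\Delta_i-2\varepsilon=y-\varepsilon$. Lemma 1 with $I=(-\infty,y]$ gives

$$
\mathbb E\big[Q^{\rm on}_{i,k}((y,\infty))\big]\le b_k,\qquad \mathbb E\big[Q^\star_{i,k}((y,\infty))\big]\le b_{k+M}. \tag{7}
$$

Suppose $A(t)=i$. Either all indices are at most $y$, or $\hat\theta_i(t)>y$. In the latter case, at least one of $\hat\mu^{\rm on}_{i,T_i(t)}$ and $\theta_i^\star(t)$ exceeds $y$. Hence round $t$ belongs to one of the following four classes. We bound the expected number of rounds $t\le T$ in each.

*(a) All indices are at most $y$.* By Lemma 2, (2) and (6), the expected number is at most $\sum_k b_k\le B$.

*(b) $A(t)=i$ and $\hat\mu^{\rm on}_{i,T_i(t)}>y$.* Different pulls of arm $i$ have different values of $T_i(t)$. A Gaussian centred above $y$ puts at least half its mass above $y$. By (7), the expected number is therefore at most

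$$
\sum_{k<T}\Pr(\hat\mu^{\rm on}_{i,k}>y)\le\sum_{k<T}2\,\mathbb E\big[Q^{\rm on}_{i,k}((y,\infty))\big]\le2B .
$$

*(c) $A(t)=i$ and $T_i(t)<L$.* There are at most $L+1$ such rounds.

*(d) $T_i(t)\ge L$ and $\theta_i^\star(t)>y$.* Conditioning on $\mathcal F_{t-1}$ and using (7),

$$
\Pr\big(T_i(t)=k,\ \theta_i^\star(t)>y\big)=\mathbb E\big[\mathbf 1\{T_i(t)=k\}\,Q^\star_{i,k}((y,\infty))\big]\le b_{k+M}.
$$

Since $L+M\ge4\varepsilon^{-2}\log T$, the expected number is at most

$$
T\sum_{k\ge\lceil L\rceil}b_{k+M}=Te^{-(\lceil L\rceil+M)\varepsilon^2/4}\,B\le B .
$$

Adding the four bounds gives $\mathbb E[T_i(T+1)]\le L+1+4B\le L+17C_0/\varepsilon^2$. This is (4) with $C=17C_0$.

For (5), take $\varepsilon=\Delta_i/3$. Because $\omega_i\ge0$, we have $\mathbf 1\{\omega_i\le\Delta_i/3\}\ge(1-3\omega_i/\Delta_i)_+$. Multiply (4) by $\Delta_i$ and sum over $i\neq1$. ∎

The first lemma contains all the concentration and anti-concentration used above.

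**Lemma 1 (Second inverse moment).** *There is an absolute constant $C_0\ge1$ with the following property. Fix an arm $j$ and a count $k$, and let $Q$ be $Q^{\rm on}_{j,k}$ or $Q^{\rm hyb}_{j,k}$, with size $n$ and target $\nu$. Let $\varepsilon>0$, and let $I$ be a fixed half-line containing $(\nu-\varepsilon,\nu+\varepsilon)$. Then $p=Q(I)$ satisfies*

$$
\mathbb E[1-p]\ \le\ \mathbb E[p^{-2}-1]\ \le\ C_0\,e^{-(n+1)\varepsilon^2/4}.
$$

The second is the counting argument of Agrawal and Goyal, applied to the event that both samples of arm $1$ are high.

**Lemma 2 (Rounds with low indices).** *For any real $y$, let $p_k$ and $q_k$ be the masses that $Q^{\rm on}_{1,k}$ and $Q^{\rm hyb}_{1,k}$ give to $(y,\infty)$. Then*

$$
\sum_{t=1}^T\Pr\Big(\max_j\hat\theta_j(t)\le y\Big)\le\sum_{k=0}^{T-1}\mathbb E\Big[\frac1{p_kq_k}-1\Big].
$$

## B Proof of Lemmas

**Proof of Lemma 1.** Since $0<p\le1$ and $p^{-2}-1=(1-p)(1+p)/p^2$,

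$$
1-p\ \le\ p^{-2}-1\ \le\ 2(1-p)/p^2 . \tag{8}
$$

This gives the first inequality of the lemma.

Let $S$ be the sum of the $n$ observations behind $Q$, and let $\hat\mu$ be the corresponding estimate. Put $\lambda=0$ in the online case and $\lambda=\lambda_{j,k}$ in the hybrid case. The number $\bar\mu=(1-\lambda)\mu_j+\lambda\mu_j^{\rm off}$ lies in $[0,1]$ and satisfies $\mathbb ES=n\bar\mu$. The centre of $Q$ is $c=\hat\mu+\lambda V_j$, and its target is $\nu=\bar\mu+\lambda V_j$. Thus

$$
(n+1)(c-\nu)=\big((n+1)\hat\mu-S\big)+(S-\mathbb ES)-\bar\mu .
$$

By (3), it follows that

$$
\sqrt{n+1}\,|c-\nu|\le W:=U+2,\qquad\text{where } U=\frac{|S-\mathbb ES|}{\sqrt{n+1}} .
$$

Hoeffding's inequality (Lemma 3) gives $\Pr(U>u)\le2e^{-2u^2}$ for $u\ge0$. This also holds for $n=0$, when $U=0$.

Let $s=\varepsilon\sqrt{n+1}$. For either orientation of $I$, we have $p\ge\Phi(s-W)$. The Gaussian tail bounds (Lemma 4) now give

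$$
p\ge\Phi(-W)\ge\frac{e^{-(W+1)^2/2}}{\sqrt{2\pi}},\qquad
1-p\le e^{-(s-W)_+^2/2}\le e^{W^2/2-s^2/4}.
$$

The last step uses $s^2\le2W^2+2(s-W)_+^2$. Substituting into (8), with $W=U+2$, yields

$$
p^{-2}-1\le g(U)\,e^{-s^2/4},\qquad g(u)=4\pi\,e^{3u^2/2+8u+11}.
$$

Finally,

$$
\mathbb E\,g(U)=g(0)+\int_0^\infty g'(u)\Pr(U>u)\,du
\le g(0)+8\pi\int_0^\infty(3u+8)\,e^{-u^2/2+8u+11}\,du .
$$

The right side is a finite absolute constant, which we take as $C_0$. ∎

**Proof of Lemma 2.** Put $r_k=p_kq_k>0$, and define

$$
G_t=\{\theta_1^{\rm on}(t)>y,\ \theta_1^{\rm hyb}(t)>y\},\qquad H_t=\Big\{\max_{j\ne1}\hat\theta_j(t)\le y\Big\}.
$$

Given $\mathcal F_{t-1}$, these events are independent, and $G_t$ has probability $r=r_{T_1(t)}$. On $G_t$, the median $\hat\theta_1(t)$ exceeds $y$. Hence $\{\max_j\hat\theta_j(t)\le y\}\subseteq G_t^c\cap H_t$ and $G_t\cap H_t\subseteq\{A(t)=1\}$. Therefore

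$$
\begin{aligned}
\Pr\Big(\max_j\hat\theta_j(t)\le y\,\Big|\,\mathcal F_{t-1}\Big)
&\le(1-r)\Pr(H_t\mid\mathcal F_{t-1})\\
&=\Big(\frac1r-1\Big)\Pr(G_t\cap H_t\mid\mathcal F_{t-1})\\
&\le\Big(\frac1r-1\Big)\Pr(A(t)=1\mid\mathcal F_{t-1}).
\end{aligned}
$$

Take expectations and sum over $t$. Each value of $T_1(t)$ occurs in at most one round with $A(t)=1$, so

$$
\sum_{t=1}^T\Pr\Big(\max_j\hat\theta_j(t)\le y\Big)
\le\mathbb E\sum_{t=1}^T\Big(\frac1{r_{T_1(t)}}-1\Big)\mathbf 1\{A(t)=1\}
\le\sum_{k=0}^{T-1}\mathbb E\Big[\frac1{r_k}-1\Big].
$$

This proves the lemma. ∎

## C Useful Lemmas

**Lemma 3 (Hoeffding, 1963).** *If $S$ is a sum of $n\ge1$ independent random variables in $[0,1]$, not necessarily identically distributed, then $\Pr(|S-\mathbb ES|\ge x)\le2e^{-2x^2/n}$ for all $x\ge0$.*

**Lemma 4 (Gaussian tails).** *For real $x$, we have $1-\Phi(x)\le e^{-x_+^2/2}$. For $x\ge0$, we have $\Phi(-x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}$.*

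**Proof.** The first bound is trivial for $x\le0$. For $x>0$, it is Markov's inequality applied to $e^{xZ}$ with $Z$ standard normal. For the second, integrate the normal density over $[-x-1,-x]$. ∎
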